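# Filters That Survive Invalid Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic filter stores a multiset of at most $n$ keys from a universe of size $u$, with no false negatives and false positive rate $\epsilon\le 1/2$, in about $nL$ bits, where $L=\log(1/\epsilon)$. It relies on the user never deleting an absent key, since one such *invalid deletion* can make a different key disappear. We ask how much space it takes to guarantee that $t\ge1$ invalid deletions never cause a false negative for any other key.

- For $4n/\epsilon\le u\le n^{O(1)}$, the optimal space is, up to an additive $O(n)$,
$$nL+\Theta\big(n\cdot\min\{t+\sqrt{tL},\ \log(\epsilon u/n)\}\big)\ \text{bits}.$$
- In the same range, for any constants $t$ and $\delta>0$, space $(1+\delta)nL+O(n)$ allows constant time lookups and amortized expected constant time updates.
- If the wrongly deleted key must also be protected when it is later inserted, then one invalid deletion forces essentially the space of an exact dictionary. This bound uses update sequences of unbounded length.

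The lower bounds place no restriction on running time or history dependence.

## 1 Introduction

A filter answers membership queries about a multiset $M$ of at most $n$ keys from $[u]$. It accepts every key of $M$, and accepts any other key with probability at most $\epsilon$. Throughout, logarithms are binary, $\epsilon\le 1/2$, and $L=\log(1/\epsilon)$. Filters go back to Bloom [2], and about $nL$ bits are necessary [3]. Pagh, Pagh and Rao [18] support insertions, deletions and lookups in $(1+o(1))nL+O(n+\log u)$ bits by storing a multiset of hash values. The redundancy of this approach is known to be optimal. For $\epsilon=o(1)$ and $u=\omega(n/\epsilon)$, Kuszmaul, Liang and Zhou [13] prove that $nL+n\log e-o(n)$ bits are needed; see also [4, 14, 16].

The main theorem of [18] carries a caveat: deletions are not checked. Call the deletion of a key $y\notin M$ *invalid*. It leaves $M$ unchanged, but if $y$ is a false positive, the filter discards the hash value of some member of $M$. A user who consults the filter before deleting makes exactly this mistake. The offending key then depends on the random choices of the filter, so we want a guarantee that holds for all such choices.

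Earlier work approaches invalid deletions in three ways:

1. **Estimating the damage.** Guo, Liu, Li and Yang [11] study the false negatives that invalid deletions cause in counting Bloom filters [7], and ways to make them rarer.
2. **Storing whole keys.** Invertible Bloom filters and lookup tables [6, 9] cope with extraneous deletions, using $\Omega(\log u)$ bits per key.
3. **Ruling out unlimited tolerance.** In the work closest to ours, Agarwala and Even [1] show that a filter permitting any number of invalid deletions needs $\frac12(1-\epsilon-\frac1n)\log\binom un-O(n)$ bits. Their argument makes up to $n$ invalid deletions.

This leaves open the cost of one mistake, or of a few.

**Definition.** A filter is *$t$-tolerant* if the following holds after every update sequence that keeps $|M|\le n$ and contains at most $t$ invalid deletions.

(i) Every key that has been inserted more often than deleted is accepted, for every random seed.

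(ii) Every key outside $M$ is accepted with probability at most $\epsilon$.

In (i) all deletions are counted, valid or not. Thus the only members of $M$ that may be rejected are keys that were themselves invalidly deleted and later inserted. In (ii) the sequence and the key are fixed before the seed is drawn, as usual.

**Theorem 1.1.** *Fix an integer $d\ge1$, and let $n$ be sufficiently large. Suppose $4n/\epsilon\le u\le n^{d+1}$ and $1\le t\le\log u$. For every integer $\beta$ with $1\le\beta\le\lceil L\rceil$ there is a $t$-tolerant filter using*
$$nL+O\big(n(t\beta+L/\beta)\big)$$
*bits, including its hash functions. With a factor $1+o(1)$ more space it runs on a RAM with word length $\Theta(\log u)$ in time $O(t+L/\beta)$ per operation, worst case for lookups and amortized expected for updates.*

For constant $t$, taking $\beta$ to be a small constant fraction of $L$, rounded up, gives constant time in $(1+\delta)nL+O(n)$ bits. Taking $\beta=\lceil\sqrt{L/t}\,\rceil$ gives $O(t+\sqrt{tL})$ redundant bits per key. Our main result is that both terms are necessary.

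For lower bounds, a filter of $b$ bits is a deterministic automaton with at most $2^b$ states, selected by a random seed that is not charged for. Updates are transitions, and each state accepts a set of keys.

**Theorem 1.2.** *There are absolute constants $c,C>0$ such that, for $t\ge1$ and $4n/\epsilon\le u\le2^{\sqrt n}$, every $t$-tolerant filter uses at least*
$$nL+c\,n\cdot\min\{t+\sqrt{tL},\ \log(\epsilon u/n)\}-Cn$$
*bits. This holds even if the filter need only handle sequences of at most $3n$ updates in which no key is inserted twice.*

Storing $M$ exactly takes $nL+n\log(\epsilon u/n)+O(n)$ bits and tolerates any number of invalid deletions. So the two theorems match for polynomial universes. For example, let $L\to\infty$ and $n/\epsilon^2\le u\le n^{O(1)}$. The optimal redundancy per key then jumps from $\log e+o(1)$ at $t=0$ to $\Theta(\sqrt L)$ at $t=1$, and space $(1+o(1))nL$ is achievable exactly when $t=o(L)$.

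The exemption of the offending keys in (i) cannot be dropped.

**Theorem 1.3.** *Let $n\ge2$. Suppose a $1$-tolerant filter for multisets accepts every key of $M$, for every seed, after every sequence of any length that keeps $|M|\le n$ and has at most one invalid deletion. Then it has at least $\binom{\lceil(1-\epsilon)u\rceil}{n-1}$ states.*

For $u\ge2n$ this is within $O(n+\log u)$ bits of exact storage. Compared with [1], it removes the factor $\frac12(1-\epsilon)$ and uses a single invalid deletion, but it needs multisets and long sequences.

Section 2 proves Theorem 1.1 by a reduction to exact multisets. Section 3 gives a coupling lemma, which Sections 4 and 5 use to prove Theorem 1.2. Theorem 1.3 is proved in Section 6.

## 2 From tolerant filters to exact multisets

We spread each key over several tables so that one invalid deletion can damage it in only a few. The hash functions come from a Reed–Solomon code, as in the superimposed codes of Kautz and Singleton [12]. The tables hold counters, as in [7].

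Choose a prime $q$ with $2^{\beta+1}dn\le q\le2^{\beta+2}dn$. Since $q^{d+1}\ge u$, the base-$q$ digits of the keys $x$ define distinct polynomials $P_x$ of degree at most $d$ over $\mathbb F_q$. Let
$$k=dt+\lceil(L+dt)/\beta\rceil .$$
As $k=O(\log n)$, we can choose $k$ distinct points $\alpha_1,\dots,\alpha_k\in\mathbb F_q$ uniformly at random.

Let $c(x)$ be the number of insertions of $x$ minus the number of deletions of $x$. For $j\in[k]$ and $a\in\mathbb F_q$ we maintain the signed counter
$$C_j[a]=\sum_{x:\,P_x(\alpha_j)=a}c(x).$$
An update changes one counter in each table. A lookup accepts $x$ if $C_j[P_x(\alpha_j)]\le0$ for at most $dt$ values of $j$.

The multiplicity of $x$ in $M$ is $c(x)$ plus the number of invalid deletions of $x$. Hence the positive values of $c$ belong to keys of $M$ and sum to at most $n$. The negative values sum to at least $-t$.

**No false negatives.** Let $c(x)\ge1$. Its counter in table $j$ can be nonpositive only if $P_x(\alpha_j)=P_y(\alpha_j)$ for some $y$ with $c(y)<0$. There are at most $t$ such keys $y$, and each agrees with $x$ in at most $d$ tables. So $x$ is accepted.

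**False positives.** Let $x\notin M$. Its counter in table $j$ can be positive only if $\alpha_j$ is a root of $P_x-P_y$ for some $y\in M$. There are at most $dn$ such roots. Acceptance requires $k-dt$ of the points to be among them, which has probability at most
$$2^k(dn/q)^{k-dt}\le 2^{dt-\beta(k-dt)}\le\epsilon .$$

**Space and time.** Store each table as two multisets over $\mathbb F_q$, one for its positive counters and one for its negative counters. The first has size at most $n$ and takes $\lceil\log\binom{q+n}n\rceil\le n\beta+O(n)$ bits. The second has size at most $t$, and together with $\alpha_j$ it takes $O(\log^2n)$ bits. Since $k\beta=L+O(t\beta)$ and $k=O(t+L/\beta)$, the total is as claimed.

On a RAM we use [18, Theorem 1.1]. It maintains a multiset of $n$ elements of $[q]$ in $(1+o(1))\log\binom{q+n}n+O(n)$ bits, with worst case constant time membership tests and amortized expected constant time updates. To increment $C_j[a]$, remove a copy of $a$ from the negative multiset if there is one, and otherwise add a copy to the positive multiset. Decrementing is symmetric, and testing $C_j[a]>0$ is a membership test. Each filter operation therefore takes time $O(k)$, which proves Theorem 1.1.

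## 3 Covering one random set by another

A random subset of $[N]$ has *density* $p$ if it contains each element independently with probability $p$. A set of density $1/4$ can be coupled to lie inside a set of density $1/2$. We need this to remain nearly true after a little information about both sets is revealed. The proof uses Marton's coordinate-by-coordinate coupling [17], and the statement is related to the exponential steepness of monotone events [10].

**Lemma 3.1.** *Let $W,A\subseteq[N]$ have densities $1/4$ and $1/2$. Let $Q$ be a random variable that determines a family $\mathcal F$ of subsets of $[N]$, and suppose that always $A\in\mathcal F$. Then*
$$\mathbb E\min_{B\in\mathcal F}|W\setminus B|\le I(W;Q)+I(A;Q).$$

*Proof.* Fix the value of $Q$. We generate sets $W'$ and $A'$ with the conditional distributions of $W$ and $A$, one element at a time. Let $p_j$ be the probability that $j\in W'$ given $W'\cap[j-1]$, and define $p'_j$ likewise for $A'$. Draw one uniform $\xi_j\in[0,1]$. Put $j$ in $W'$ if $\xi_j<p_j$, and in $A'$ if $\xi_j<p'_j$.

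Given the earlier choices, $j\in W'\setminus A'$ with probability $\max(p_j-p_j',0)$. Put $z=(p_j-\frac14)-(p'_j-\frac12)$. Then
$$p_j-p'_j=z-\tfrac14\le z^2\le2(p_j-\tfrac14)^2+2(p'_j-\tfrac12)^2 .$$
By Pinsker's inequality, the right side is at most the sum of the binary divergences $\mathrm{KL}(p_j\|\frac14)$ and $\mathrm{KL}(p'_j\|\frac12)$. By the chain rule, $\mathbb E|W'\setminus A'|$ is thus at most the sum of the divergences of the two conditional distributions from the unconditional ones. Since $A'\in\mathcal F$, averaging over $Q$ gives the lemma. ∎

## 4 From small states to small witnesses

Fix a $t$-tolerant filter of $b$ bits, with parameters as in Theorem 1.2, and let $\rho$ be its seed. Replacing $t$ by $\min(t,\lfloor\log u\rfloor)$ does not change the claimed bound, so assume $t\le\log u\le\sqrt n$. Put
$$N=n-t,\qquad v=\lfloor u/2n\rfloor,\qquad \Lambda=\log(\epsilon v),\qquad r=\lceil b/N-L\rceil+9 .$$
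The hypotheses give $N\ge n/2$, $tL\le n$ and $\Lambda\ge\log(\epsilon u/n)-2\ge0$. Note that $\log v=L+\Lambda$. Up to an additive constant, $r$ is the redundancy per key, and our goal is
$$r=\Omega\big(\min\{t+\sqrt{tL},\Lambda\}\big).\tag{1}$$
Theorem 1.2 follows from (1), because $b\ge N(L+r-10)\ge nL+nr/2-11n$.

**4.1 The experiment.** Take disjoint *parts* $U_1,\dots,U_N,V_1,\dots,V_N\subseteq[u]$, each of size $v$. Choose $X_i\in U_i$ and $Z_i\in V_i$ uniformly and independently. For $D\subseteq[N]$ write $X_D=(X_i)_{i\in D}$ and $\bar D=[N]\setminus D$.

Let $\sigma=\sigma(X)$ be the state after inserting $X_1,\dots,X_N$. Let $\tau_D$ be the state reached from $\sigma$ by deleting the keys $X_D$ and then inserting the keys $Z_D$, both in order of index. All these updates are valid. A replacement experiment of this kind is also used in [4].

From now on, all entropies and mutual informations are conditioned on $\rho$. We start with a form of the counting bound of [3].

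**Lemma 4.1.** *Let $\omega$ be $\sigma$ or $\tau_D$, where $D$ is independent of $(\rho,X,Z)$. Let $G$ be a random collection of parts, and let $K$ consist of one key from each part in $G$, all accepted by $\omega$. However $G$ and $K$ depend on the other variables,*
$$H(K\mid G,\omega)\le\Lambda\,\mathbb E|G|+4N .$$
*Also, $H(X_i\mid\sigma)\le\Lambda+2$ for every $i$.*

*Proof.* Let $a_P$ be the number of keys that $\omega$ accepts in part $P$. Each part has at most one member of $M$, so (ii) gives $\mathbb Ea_P\le1+\epsilon v\le2\epsilon v$. The first entropy is at most $\mathbb E\sum_{P\in G}\log a_P$, and the second is at most $\mathbb E\log a_{U_i}$. Now use $\log a_P\le\Lambda+a_P/(\epsilon v)$ and the fact that there are $2N$ parts. ∎

In particular $N(L+\Lambda)-b\le H(X\mid\sigma)\le\Lambda N+4N$, so $r\ge5$.

For a fixed seed and $y\in U_i$, let $\mathcal F_i(X,y)$ be the family of sets $B\subseteq[N]$ for which some $x'\in U_1\times\dots\times U_N$ satisfies
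$$\sigma(x')=\sigma(X),\qquad x'_B=X_B,\qquad x'_i=y .$$
The next lemma is our only use of invalid deletions. It is a version of the "sticky false positives" lemma of [1] that keeps count of them.

**Lemma 4.2.** *If $y\ne X_i$ and $|D\setminus B|\le t$ for some $B\in\mathcal F_i(X,y)$, then $\tau_D$ accepts $y$.*

*Proof.* Insert the corresponding $x'$, delete $X_D$, and insert $Z_D$. This leads to the state $\tau_D$. The deletion of $X_j$ is valid for $j\in D\cap B$. So at most $t$ deletions are invalid, and the size never exceeds $N+t=n$. The key $y$ was inserted and never deleted, so (i) applies. ∎

**4.2 Resampling the keys.** Let $A$ and $W$ be subsets of $[N]$ of densities $1/2$ and $1/4$, independent of each other and of $(\rho,X,Z)$. Let $\Phi$ be one of
$$\Phi_0=(A,W,\sigma,X_A),\qquad\Phi_1=(\Phi_0,\tau_W).$$
Using fresh randomness, draw $X'$ from the conditional distribution of $X$ given $(\rho,\Phi)$. Then $(\rho,\Phi,X')$ is distributed as $(\rho,\Phi,X)$. In particular $\sigma(X')=\sigma$, so $\sigma$ accepts every $X'_i$. Also $X'_A=X_A$, so $A\in\mathcal F_i(X,X'_i)$.

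Let $R=[N]\setminus A$ and $T=\{i\in R:X'_i=X_i\}$. The *witness* $Y_i$ is a smallest set of the form $W\setminus B$ with $B\in\mathcal F_i(X,X'_i)$, with ties broken lexicographically. Lemma 4.2 gives:
$$\text{if } i\in R\setminus T,\ D\subseteq W\text{ and }|D\cap Y_i|\le t,\text{ then }\tau_D\text{ accepts }X'_i.\tag{2}$$

**Lemma 4.3.** *Let $\Delta=\Lambda N/2-H(X\mid\Phi)+5N$.*

(a) *If $\Phi=\Phi_0$ then $\Delta\le rN$. If $\Phi=\Phi_1$ then $\Delta\le(2r+L)N$.*

(b) *$\sum_i\mathbb E|Y_i|\le\Delta$.*

(c) *Every random $G\subseteq R$ satisfies $H(X'_G\mid G,X'_{R\setminus G},X,\Phi)\ge\Lambda\,\mathbb E|G|-\Delta$. In particular, $\Lambda\,\mathbb E|T|\le\Delta$.*

*Proof.* (a) By the chain rule and Lemma 4.1,
$$H(X\mid\Phi_0)\ge H(X)-b-H(X_A\mid A,\sigma)\ge N(L+\Lambda)-b-\Lambda N/2-4N .$$
So $\Delta\le b-NL+9N\le rN$. Revealing $\tau_W$ lowers the entropy by at most $b\le(L+r)N$.

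(b) Apply Lemma 3.1 with $Q=(\rho,X,X'_i)$. Since $A$, $W$ and $(\rho,X)$ are independent, we get $\mathbb E|Y_i|\le I(A,W;X'_i\mid X)$. Revealing whether $i\in A$ costs one bit, and if $i\in A$ then $X'_i=X_i$. Hence
$$\mathbb E|Y_i|\le1+\tfrac12H(X'_i\mid X,\,i\notin A)-\tfrac12H(X'_i\mid X,A,W,\,i\notin A).$$
The first entropy is at most $H(X'_i\mid\sigma,\,i\notin A)=H(X_i\mid\sigma)\le\Lambda+2$. The second is at least
$$H(X'_i\mid X,\Phi,\,i\notin A)=H(X_i\mid\Phi,\,i\notin A)=2H(X_i\mid\Phi).$$
So $\mathbb E|Y_i|\le2+\Lambda/2-H(X_i\mid\Phi)$. Sum over $i$ and use subadditivity of entropy.

(c) Given $X$ and $\Phi$, describe $X'$ by giving $G$, then $X'_{R\setminus G}$, then $X'_G$. Lemma 4.1 bounds the middle step, so
$$H(X\mid\Phi)=H(X'\mid X,\Phi)\le N+\Lambda\big(\tfrac N2-\mathbb E|G|\big)+4N+H(X'_G\mid G,X'_{R\setminus G},X,\Phi).$$
This is the first claim. For $G=T$ the last entropy is zero. ∎

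## 5 From small witnesses to large states

**5.1 The linear term.** The filter must usually reject a deleted key, and therefore also its resampled copy. By (2), this requires large witnesses.

**Lemma 5.1.** $\min(t,\Lambda)\le32(2r+L)$.

*Proof.* Take $\Phi=\Phi_1$. By (ii), the event that $i\in W\setminus A$ and $\tau_W$ rejects $X_i$ has probability at least $(1-\epsilon)/8\ge1/16$. It is determined by $(\rho,\Phi,X)$, so it has the same probability with $X'$ in place of $X$. In the latter event, (2) shows that $i\in T$ or $|Y_i|>t$. Therefore
$$N/16\le\mathbb E|T|+\frac1t\sum_i\mathbb E|Y_i| .$$
Multiply by $\min(t,\Lambda)$ and apply Lemma 4.3. ∎

**5.2 The square root term.** Now take $\Phi=\Phi_0$, so that witnesses have average size at most $r$. The idea is as follows. If a fraction of about $t/r$ of the keys is replaced, most resampled keys stay accepted. The new state has room for only $O(rN)$ bits about the deleted keys, so the accepted resampled keys cannot carry more than that about them. But the resampled keys carry $\Omega(LN)$ bits about $X$ as a whole. This suggests $L\cdot t/r=O(r)$. The difficulty is that the set of accepted keys depends on which keys were deleted. We handle it by deleting in small blocks.

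Let
$$m=r+\lceil2^{18}r^2/t\rceil .$$
Assign each element of $W$ independently and uniformly to one of the *blocks* $W_1,\dots,W_m$. For $J\subseteq[m]$ write $W_J=\bigcup_{j\in J}W_j$. The conditional distribution of $X$ given $(\rho,\Phi_0)$ does not depend on $W$. Hence $(\rho,A,X,X')$, $(W_1,\dots,W_m)$ and $Z$ are mutually independent.

In this subsection all entropies are conditioned on $\rho$, $A$ and the blocks. Under this conditioning each of $X$, $X'$ and $Z$ is uniform, and $X$ determines $\Phi_0$. Lemma 4.3(c) remains valid, because the blocks do not affect $H(X'\mid X,\Phi_0)$ and the other estimates in its proof are upper bounds. We will use the standard fact that, for independent $P,Q,Q'$ and arbitrary $O$,
$$I(P;O\mid Q)\le I(P;O\mid Q,Q').\tag{3}$$

A *selection* is a set $G\subseteq R$ determined by $\rho$, $A$, $X$, $X'$ and the blocks. Write
$$\langle G\rangle=(G,X'_G),\qquad I_D(O)=I(X_D;O\mid X_{\bar D}).$$

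**Lemma 5.2.** *Let $D=W_J$ for a fixed $J$. Let $G$ be a selection such that $\tau_D$ always accepts all keys of $X'_G$. Then $I_D(\langle G\rangle)\le2rN$.*

*Proof.* The $N$ keys $(X_{\bar D},Z_D)$ are uniform and accepted by $\tau_D$. By Lemma 4.1,
$$H(\tau_D\mid X_{\bar D},Z_D)=H(\tau_D)+H(X_{\bar D},Z_D\mid\tau_D)-N(L+\Lambda)\le b-NL+4N\le(r-5)N .$$
Since $Z$ is independent of $(G,X,X')$, a second application of Lemma 4.1 gives
$$\begin{aligned}H(X'_G\mid G,X_{\bar D})&=H(X'_G\mid G,X_{\bar D},Z_D)\\&\le H(\tau_D\mid X_{\bar D},Z_D)+H(X'_G\mid G,\tau_D)\\&\le\Lambda\,\mathbb E|G|+(r-1)N .\end{aligned}$$
By Lemma 4.3(c), $H(X'_G\mid G,X)\ge\Lambda\,\mathbb E|G|-rN$. So $I(X_D;X'_G\mid G,X_{\bar D})\le(2r-1)N$. Adding $H(G)\le N$ finishes the proof. ∎

**Lemma 5.3.** *Every selection $G$ satisfies $I_W(\langle G\rangle)\ge L\,(N/8-\mathbb E|R\setminus G|)-2rN$.*

*Proof.* By Lemma 4.1,
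$$I(X;X'_R)\ge(L+\Lambda)N/2-(\Lambda N/2+4N)=LN/2-4N .$$
We pass from $X$ to $X_W$ as in the proof of Shearer's inequality [5]. For fixed $\rho$ and $A$, the numbers $c_j=I(X_j;X'_R\mid X_1,\dots,X_{j-1})$ sum to $I(X;X'_R)$ and do not depend on $W$. For fixed $W$, the chain rule and (3) give $I(X_W;X'_R\mid X_{\bar W})\ge\sum_{j\in W}c_j$. Each $j$ lies in $W$ with probability $1/4$, so $I_W(X'_R)\ge LN/8-N$.

On the other hand,
$$I_W(X'_R)\le I_W(\langle G\rangle)+H(X'_{R\setminus G}\mid G)-H(X'_{R\setminus G}\mid\langle G\rangle,X).$$
The first entropy is at most $(L+\Lambda)\mathbb E|R\setminus G|$. The second is at least $\Lambda\,\mathbb E|R\setminus G|-rN$, by Lemma 4.3(c) applied to $R\setminus G$. Combining these bounds gives the lemma. ∎

**Lemma 5.4.** *If $\Lambda\ge64r$, then $L=O(r+r^2/t)$.*

*Proof.* Call $i$ *regular* if $i\in R\setminus T$ and $|Y_i\cap W_j|\le\lceil t/2\rceil$ for every $j$. For $J\subseteq[m]$ of size $r$, define the selection
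$$G_J=\{\,i\text{ regular}:\ |Y_i\cap W_J|\le\lfloor t/2\rfloor\,\}.$$

*Step 1: $G_J$ contains most of $R$.* Recall that $\sum_i\mathbb E|Y_i|\le rN$, and that $Y_i$ does not depend on how $W$ is split into blocks. An index in $R\setminus G_J$ is of one of four kinds. We bound the expected number of each.

- It lies in $T$. There are at most $rN/\Lambda\le N/64$ of these.
- It has $|Y_i|>64r$. By Markov's inequality there are at most $N/64$.
- It has $|Y_i|\le64r$, and some block holds more than $\lceil t/2\rceil$ elements of $Y_i$. That block holds at least $\lceil t/2\rceil(\lceil t/2\rceil+1)\ge t$ ordered pairs of distinct elements of $Y_i$. The expected number of such pairs sharing a block is at most $(64r)^2/m$. So there are at most $N(64r)^2/(mt)\le N/64$.
- It has $|Y_i\cap W_J|>t/2$. Since $\sum_i\mathbb E|Y_i\cap W_J|\le r^2N/m$, there are at most $2r^2N/(mt)\le N/64$.

Thus $\mathbb E|R\setminus G_J|\le N/16$, and Lemma 5.3 gives
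$$I_W(\langle G_J\rangle)\ge LN/16-2rN.\tag{4}$$

*Step 2: $\langle G_J\rangle$ says little about any block outside $J$.* For $|J|=r$ and $j\notin J$, let
$$\theta=I\big(X_{W_j};\langle G_J\rangle\ \big|\ X_{[N]\setminus W_{J\cup\{j\}}}\big).$$
Permuting the block labels preserves the joint distribution, so $\theta$ does not depend on $J$ or $j$.

Let $J^*=[r+1]$, $D=W_{J^*}$ and $G=\bigcup_{j\in J^*}G_{J^*\setminus\{j\}}$. Every $i\in G$ is regular and satisfies $|Y_i\cap D|\le\lfloor t/2\rfloor+\lceil t/2\rceil=t$. By (2) and Lemma 5.2, $I_D(\langle G\rangle)\le2rN$.

The tuple $O=(\langle G_{J^*\setminus\{j\}}\rangle)_{j\in J^*}$ is determined by $\langle G\rangle$ and $r+1$ subsets of $[N]$. By (3) and the chain rule,
$$(r+1)\theta\le\sum_{j\in J^*}I(X_{W_j};O\mid X_{\bar D})\le I_D(O)\le2rN+(r+1)N .$$
Hence $\theta\le3N$.

*Step 3: summing over blocks.* Fix $J=[r]$. Expand $I_W(\langle G_J\rangle)$ by the chain rule, revealing $X_{W_{r+1}},\dots,X_{W_m}$ one at a time and $X_{W_J}$ last. By (3), each of the first $m-r$ terms is at most $\theta$. The last term is $I_{W_J}(\langle G_J\rangle)$, which is at most $2rN$ by (2) and Lemma 5.2. So
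$$I_W(\langle G_J\rangle)\le3(m-r)N+2rN .$$
Comparing with (4) gives $L\le48(m-r)+64r=O(r+r^2/t)$. ∎

**5.3 Combining the bounds.** If $\Lambda<64r$, then (1) holds. Otherwise Lemma 5.4 applies, and there are two cases.

- If $t\le r$, it gives $tL=O(r^2)$, so $t+\sqrt{tL}=O(r)$.
- If $t>r$, it gives $L=O(r)$. Lemma 5.1 then shows that $\Lambda=O(r)$ or $t=O(r)$, and in the latter case $t+\sqrt{tL}=O(r)$.

This proves (1), and with it Theorem 1.2.

## 6 On protecting the wrongly deleted key

We now prove Theorem 1.3. The idea of passing to a closed class of an automaton is borrowed from reductions of streaming algorithms to linear sketches [8, 15].

For a fixed seed, consider the graph on pairs (state, $M$) with $|M|\le n-1$ whose edges are the valid updates. A *closed class* is a strongly connected component with no outgoing edge. From any pair one can reach a closed class, and then empty $M$ without leaving the class.

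There are only finitely many automata with a given number of states. Treating them one after another, we obtain a single valid sequence that ends with $M=\emptyset$ and leaves every one of them in a closed class. By (ii), there is a seed for which the resulting state $\sigma_0$ rejects a set $F$ of at least $(1-\epsilon)u$ keys. Fix this seed, and let $\mathcal C$ be the class of $(\sigma_0,\emptyset)$.

To *touch* a key is to delete it and then insert it. For a set $P$ of keys, call a state *$P$-recurrent* if, after any sequence of touches of keys in $P$, further such touches can lead back to it. By finiteness, touches of keys in $P$ can take any state to a $P$-recurrent one. They also preserve $P$-recurrence.

Let $S=\{y_1,\dots,y_{n-1}\}\subseteq F$, and put $P_j=\{y_1,\dots,y_j\}$. Starting from $(\sigma_0,\emptyset)$, insert $S$. Then, for $j=n-1,\dots,1$ in this order, touch keys of $P_j$ until the state is $P_j$-recurrent. Call the final state $\sigma_S$. All these updates are valid, so $(\sigma_S,S)\in\mathcal C$. Since the sets $P_j$ are nested, $\sigma_S$ is $P_j$-recurrent for every $j$ simultaneously.

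We claim that $\sigma_S$ determines $S$. Suppose $\sigma_S=\sigma_{S'}$ for another $(n-1)$-subset $S'$ of $F$, and let $j$ be least with $y_j\notin S'$. Starting from $(\sigma_S,S')$, do the following.

1. Touch $y_j$. This is one invalid deletion, and $M$ becomes $S'\cup\{y_j\}$, which contains $P_j$.
2. Return to the state $\sigma_S$ by touching keys of $P_j$. These updates are valid.
3. Apply the updates along a path in $\mathcal C$ from $(\sigma_S,S')$ to $(\sigma_0,\emptyset)$. With the extra copy of $y_j$ they are still valid, and $|M|\le n$ throughout.

We end in state $\sigma_0$ with $M=\{y_j\}$. But $\sigma_0$ rejects $y_j$, a contradiction. So there are at least $\binom{|F|}{n-1}$ states, which proves Theorem 1.3.

The key $y_j$ was inserted exactly as often as it was deleted. It is therefore one of the keys that condition (i) exempts, and there is no conflict with Theorem 1.1.

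## 7 Conclusion

Over polynomial universes, confining the damage of $t$ invalid deletions costs $\Theta(t+\sqrt{t\log(1/\epsilon)})$ extra bits per key, up to an additive constant and until exact storage becomes cheaper. Over unbounded sequences of multiset updates, making even one invalid deletion entirely harmless costs essentially as much as exact storage.

Three questions remain. For superpolynomial universes our construction pays for the degree $d\approx\log u/\log n$, while the lower bound has no such factor, and we do not know which is right. We also do not know whether redundancy $O(\sqrt{\log(1/\epsilon)})$ for $t=1$ is compatible with constant time. Finally, Theorem 1.3 leaves open the cost of full protection over sequences of polynomial length.
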